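\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\cD}{{}^{c}D^\alpha}

\begin{document}

\title[A short way to the fractional Euler--Lagrange equation]{Fractional Calculus of Variations: a short way to the Euler--Lagrange equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Ferreira's Euler--Lagrange equation in integral form, under the original hypotheses and for every order $0<\alpha\leq 1$. An affine change of variable replaces the estimates of singular integrals that take up much of the earlier proofs. The equation then follows from a single variation.
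\end{abstract}

\maketitle

\section{Introduction}

Variational problems with fractional derivatives go back to F. Riewe \cite{Riewe}, and they are sensitive to the choice of the functional and of the admissible functions. Consider, for instance,
\begin{equation}\label{proto}
\int_0^1(\cD_{0^+}y(t))^2dt\rightarrow\min,\quad y(0)=0,\ y(1)=1
\end{equation}
(the notation is recalled in Section \ref{sect2}). R. A. C. Ferreira \cite{Ferreira} showed that, for $0<\alpha<1$, this problem has no solution among the continuous functions with a continuous Caputo derivative. He also showed that a solution appears once the integral is replaced by a fractional integral of order $\alpha$, that is, once the weight $(b-t)^{\alpha-1}$ is inserted, $b$ being the right endpoint. His main result \cite[Theorem 3.3]{Ferreira} is a necessary condition for the weighted problem with a general Lagrangian $L(t,u,v)$: along a minimizer,
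\begin{equation}\label{intro}
P+L_v\ \text{ is constant on }[a,b],\quad\text{where }\ P(t)=(b-t)^{1-\alpha}I^\alpha_{b^-}\big[(b-\cdot)^{\alpha-1}L_u\big](t).
\end{equation}

The proof in \cite{Ferreira} has three ingredients: a fractional du Bois-Reymond lemma, an integration by parts theorem for fractional derivatives in $L_p$ spaces, and the continuity of $P$. The third is by far the longest. The integral defining $P$ is singular at both ends, and one of the ends moves with $t$. The increment of $P$ is therefore split into pieces, the sign of a difference of kernels is determined, the pieces are estimated, and the point $t=b$ is treated separately.

Yusubov, Yusubov and Mahmudov \cite{YYM} extended the theorem to the weights $(b-t)^{\beta-1}$, $\beta>0$, and used an interchange of integrals in place of the integration by parts theorem. They keep the other two ingredients, and prove continuity by the same kind of splitting, in several cases \cite[Lemmas 3.1--3.3]{YYM}. In the proof of the piecewise continuous version \cite[Theorem 1]{YYM2}, the required regularity of $P$ is used without being verified again. Bourdin and Ferreira \cite{BF} treat general endpoint constraints by means of Ekeland's variational principle, for Lagrangians of class $C^2$.

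The point of this note is that no estimate of $P$ is needed. When $[t,b]$ is rescaled to $[0,1]$, the singularities stop moving, and $P(t)$ becomes a constant multiple of $(b-t)^\alpha$ times an average of $L_u$ against a \emph{fixed} density. This makes $P$ continuous on the whole closed interval. We may then vary $y$ in the one direction whose Caputo derivative is $P+L_v$ minus its weighted mean. The first variation in that direction is the weighted integral of a square, and \eqref{intro} follows. The proof assumes no theorem of fractional calculus: it uses dominated convergence, Fubini's theorem and Euler's beta integral.

\begin{remark}
The individual devices are known. The rescaling is the usual way to evaluate a beta integral; it produces what Carlson \cite{Carlson} calls a Dirichlet average, and it is used for fractional integrals of functions with a power singularity in, e.g., Webb \cite{Webb}. Testing against a function minus its mean is the classical proof of the du Bois-Reymond lemma, and it appears in fractional form in Lazo and Torres \cite[Lemma 3.2]{Lazo} and in \cite[Lemma 3.1]{Ferreira}. The interchange of integrals is the one in \cite[Lemma 3.3]{YYM}. Our contribution is to bring the rescaling into this problem, where it removes the longest step, and to reduce the rest to one computation.
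\end{remark}

Section \ref{sect2} contains the definitions and the change of variable. The theorem is stated and proved in Section \ref{sect3}, and in Section \ref{sect4} we follow the variation used in the proof through two examples.

\section{Fractional calculus}\label{sect2}

Throughout, $a<b$ and $0<\alpha\leq1$. We use the definitions of \cite{Ferreira}; see \cite{Kilbas} for background. The left and right Riemann--Liouville integrals are
$$I_{a^+}^\alpha f(t)=\frac{1}{\Gamma(\alpha)}\int_a^t(t-s)^{\alpha-1}f(s)ds,\quad I_{b^-}^\alpha f(t)=\frac{1}{\Gamma(\alpha)}\int_t^b(s-t)^{\alpha-1}f(s)ds,$$
and those of order zero are the identity. The left Caputo derivative and the right Riemann--Liouville derivative are
$$\cD_{a^+}f=\frac{d}{dt}I_{a^+}^{1-\alpha}[f-f(a)],\qquad D^\alpha_{b^-}f=-\frac{d}{dt}I_{b^-}^{1-\alpha}f.$$

\begin{lemma}[Rescaling]\label{rescale}
Let $\mu,\nu>0$ and $f\in C[a,b]$. Then
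$$A_{\mu,\nu}f(s,c)=\int_0^1r^{\mu-1}(1-r)^{\nu-1}f(s+r(c-s))\,dr$$
is continuous in $(s,c)\in[a,b]^2$, and for $s<c$,
\begin{equation}\label{subst}
\int_s^c(t-s)^{\mu-1}(c-t)^{\nu-1}f(t)\,dt=(c-s)^{\mu+\nu-1}A_{\mu,\nu}f(s,c).
\end{equation}
\end{lemma}

\begin{proof}
Continuity follows by dominated convergence, with the integrable majorant $r^{\mu-1}(1-r)^{\nu-1}\max|f|$. For \eqref{subst}, substitute $t=s+r(c-s)$.
\end{proof}

For $f=1$ we have Euler's integral $A_{\mu,\nu}1=\Gamma(\mu)\Gamma(\nu)/\Gamma(\mu+\nu)$. In particular,
\begin{equation}\label{beta}
\int_s^c(t-s)^{\mu-1}(c-t)^{-\mu}dt=\Gamma(\mu)\Gamma(1-\mu),\quad 0<\mu<1,\ s<c.
\end{equation}

The next fact is classical. We include its proof so that the argument is complete.

\begin{proposition}[Abel's inversion formula]\label{abel}
If $\varphi\in C[a,b]$ and $\eta=I^\alpha_{a^+}\varphi$, then $\eta\in C[a,b]$, $\eta(a)=0$ and $\cD_{a^+}\eta=\varphi$ on $[a,b]$.
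\end{proposition}

\begin{proof}
By Lemma \ref{rescale}, $\eta(c)=(c-a)^\alpha A_{1,\alpha}\varphi(a,c)/\Gamma(\alpha)$ is continuous and vanishes at $c=a$. For $\alpha<1$, Fubini's theorem and \eqref{beta} give
$$I^{1-\alpha}_{a^+}\eta(c)=\int_a^c\varphi(s)\int_s^c\frac{(t-s)^{\alpha-1}(c-t)^{-\alpha}}{\Gamma(\alpha)\Gamma(1-\alpha)}\,dt\,ds=\int_a^c\varphi(s)\,ds,$$
the double integral being absolutely convergent by \eqref{beta}. For $\alpha=1$ the outer terms are equal by definition. Now differentiate in $c$.
\end{proof}

\section{Problem formulation and main results}\label{sect3}

Let $L(t,u,v)$, $L_u$ and $L_v$ be continuous on $[a,b]\times\mathbb{R}^2$, and let $\mathcal{F}$ be the linear space of all $y\in C[a,b]$ with $\cD_{a^+}y\in C[a,b]$. The problem posed in \cite{Ferreira} is
\begin{align}
\mathcal{L}(y)=\frac{1}{\Gamma(\alpha)}&\int_a^b(b-t)^{\alpha-1}L(t,y(t),\cD_{a^+}y(t))\,dt\rightarrow\min,\label{Prob}\\
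&y\in\mathcal{F},\quad y(a)=y_a,\quad y(b)=y_b.\label{Prob2}
\end{align}
We call the functions in \eqref{Prob2} \emph{admissible}. The weight in \eqref{Prob} is positive and integrable on $(a,b)$, so
\begin{equation}\label{inner}
\langle f_1,f_2\rangle=\frac{1}{\Gamma(\alpha)}\int_a^b(b-t)^{\alpha-1}f_1(t)f_2(t)\,dt
\end{equation}
is an inner product on $C[a,b]$.

\begin{theorem}[Ferreira]\label{main}
Let $y$ solve \eqref{Prob}--\eqref{Prob2}, and put
$$g(t)=(b-t)^{\alpha-1}L_u(t,y(t),\cD_{a^+}y(t)).$$
Then there is $k\in\mathbb{R}$ such that
\begin{equation}\label{inteq}
(b-t)^{1-\alpha}I_{b^-}^\alpha g(t)+L_v(t,y(t),\cD_{a^+}y(t))=k\quad\text{for all }t\in[a,b].
\end{equation}
At $t=b$ the first term has the value $0$, which is also its limit.
\end{theorem}

\begin{proof}
Let $p,q\in C[a,b]$ denote $L_u,L_v$ evaluated at $(t,y(t),\cD_{a^+}y(t))$. By Lemma \ref{rescale},
\begin{equation}\label{P}
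P(t):=(b-t)^{1-\alpha}I^\alpha_{b^-}g(t)=\frac{(b-t)^\alpha}{\Gamma(\alpha)}A_{\alpha,\alpha}p(t,b)
\end{equation}
is continuous on $[a,b]$, with $P(b)=0$. Put
$$k=\frac{\langle 1,P+q\rangle}{\langle1,1\rangle},\qquad\varphi=P+q-k,\qquad\eta=I^\alpha_{a^+}\varphi.$$
Then $\eta(b)=\langle1,\varphi\rangle=0$, and Proposition \ref{abel} gives $\eta\in\mathcal{F}$, $\eta(a)=0$ and $\cD_{a^+}\eta=\varphi$. Thus $y+\varepsilon\eta$ is admissible for every real $\varepsilon$.

Since $p$ and $\varphi$ are bounded and $(b-t)^{\alpha-1}(t-s)^{\alpha-1}$ is integrable over the triangle $a<s<t<b$, Fubini's theorem gives
\begin{equation}\label{adjoint}
\langle p,I^\alpha_{a^+}\varphi\rangle=\frac{1}{\Gamma(\alpha)^2}\int_a^b\varphi(s)\int_s^b(t-s)^{\alpha-1}g(t)\,dt\,ds=\langle P,\varphi\rangle.
\end{equation}
The $\varepsilon$-derivative of $L(t,y+\varepsilon\eta,\cD_{a^+}y+\varepsilon\varphi)$ is continuous, hence bounded, for $t\in[a,b]$ and $|\varepsilon|\leq1$. So we may differentiate under the integral sign, and
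\begin{equation}\label{square}
\frac{d}{d\varepsilon}\mathcal{L}(y+\varepsilon\eta)\Big|_{\varepsilon=0}=\langle p,\eta\rangle+\langle q,\varphi\rangle=\langle P+q,\varphi\rangle=\langle\varphi+k,\varphi\rangle=\langle\varphi,\varphi\rangle.
\end{equation}
The left-hand side vanishes because $y$ is a minimizer. Hence $\varphi=0$ on $[a,b]$, which is \eqref{inteq}.
\end{proof}

\begin{remark}\label{descent}
Identity \eqref{adjoint} holds for every continuous $\varphi$, and \eqref{square} holds for every admissible $y$. So if an admissible $y$ does not satisfy \eqref{inteq}, then $y-\varepsilon\eta$ is an explicit competitor with smaller cost for all small $\varepsilon>0$. In particular, the theorem also holds for local minimizers.
\end{remark}

The differential form of the equation \cite[Corollary 3.4]{Ferreira} follows with the same tools.

\begin{corollary}[Euler--Lagrange equation]
In the setting of Theorem \ref{main}, let $h(t)=(b-t)^{\alpha-1}L_v(t,y(t),\cD_{a^+}y(t))$. Then $D^\alpha_{b^-}h$ exists at every point of $[a,b)$, and
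$$g(t)+D^\alpha_{b^-}h(t)=0,\quad t\in[a,b).$$
\end{corollary}

\begin{proof}
On $[a,b)$, equation \eqref{inteq} reads $I^\alpha_{b^-}g+h=k(b-\cdot)^{\alpha-1}$. Applying $I^{1-\alpha}_{b^-}$ gives
$$\int_t^bg(s)\,ds+I^{1-\alpha}_{b^-}h(t)=k\Gamma(\alpha),\quad t\in[a,b).$$
For $\alpha=1$ this is immediate. For $\alpha<1$ it follows from Fubini's theorem and \eqref{beta} with $\mu=1-\alpha$, since $g$ is integrable. As $g$ is continuous on $[a,b)$, we may differentiate there.
\end{proof}

\begin{remark}
The more general weights of \cite{YYM} can be handled all at once. Let $\beta>0$ and $\gamma=\min\{\alpha,\beta\}$. Replace $(b-t)^{\alpha-1}$ by $(b-t)^{\beta-1}$ in \eqref{Prob} and in $g$, and by $(b-t)^{\gamma-1}$ in \eqref{inner}. The function $e(t)=(b-t)^{\alpha-\gamma}$ is continuous on $[a,b]$, and by Lemma \ref{rescale} so is
\begin{align*}
F(t)&=(b-t)^{1-\gamma}I^\alpha_{b^-}g(t)+(b-t)^{\beta-\gamma}q(t)\\
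&=(b-t)^{\beta-\gamma}\Big[\frac{(b-t)^\alpha}{\Gamma(\alpha)}A_{\alpha,\beta}p(t,b)+q(t)\Big].
\end{align*}
Choose $k$ so that $\varphi=F-ke$ is orthogonal to $e$, and let $\eta=I^\alpha_{a^+}\varphi$. Then $\eta(b)=\langle e,\varphi\rangle=0$. As in \eqref{adjoint}--\eqref{square}, the first variation in the direction $\eta$ is
$$\frac{1}{\Gamma(\alpha)}\int_a^b\big[I^\alpha_{b^-}g(t)+(b-t)^{\beta-1}q(t)\big]\varphi(t)\,dt=\langle F,\varphi\rangle=\langle\varphi,\varphi\rangle.$$
So $F=ke$ along a minimizer, and if $\beta>\alpha$, evaluation at $t=b$ gives $k=0$. These are the two equations of \cite[Theorem 4.1]{YYM} for scalar $y$, with the constant allowed to vanish.
\end{remark}

\section{Examples}\label{sect4}

We take $[a,b]=[0,1]$, $y(0)=0$ and $y(1)=1$. In this section only, we use the classical companion of Proposition \ref{abel}: if $f\in\mathcal{F}$, then $f=f(0)+I^\alpha_{0^+}\cD_{0^+}f$ (cf. \cite[(2.4.42)]{Kilbas}).

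\begin{example}
Let $L(t,u,v)=v^2+\lambda u$ with $\lambda\in\mathbb{R}$. We start from $y(t)=t^\alpha$, which is the minimizer for $\lambda=0$ \cite[Example 4.1]{Ferreira}. Here $p=\lambda$ and $q=2\Gamma(\alpha+1)$. The weighted mean of $(1-t)^\alpha$ is $\frac12$, so \eqref{P} gives
$$P(t)=\frac{\lambda\Gamma(\alpha)}{\Gamma(2\alpha)}(1-t)^\alpha,\qquad\varphi(t)=\frac{\lambda\Gamma(\alpha)}{\Gamma(2\alpha)}\Big[(1-t)^\alpha-\frac12\Big].$$
Along $y_*=y-\frac12I^\alpha_{0^+}\varphi$ we have $L_u=p$ and $L_v=q-\varphi=k-P$, so $y_*$ satisfies \eqref{inteq}. Every admissible $x$ has the form $y_*+I^\alpha_{0^+}\psi$ with $\psi\in C[0,1]$ and $\langle1,\psi\rangle=0$. By \eqref{adjoint},
$$\mathcal{L}(x)-\mathcal{L}(y_*)=\langle P,\psi\rangle+\langle k-P,\psi\rangle+\langle\psi,\psi\rangle=\langle\psi,\psi\rangle.$$
Thus one step along the variation used in the proof leads to the unique minimizer. For $\alpha=1$ it is $y_*(t)=t-\frac{\lambda}{4}t(1-t)$.
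\end{example}

\begin{example}
Let $0<\alpha<1$. As noted in \cite[Example 4.2]{Ferreira}, problem \eqref{proto} is the case $L(t,u,v)=\Gamma(\alpha)(1-t)^{1-\alpha}v^2$ of \eqref{Prob}. For any admissible $y$,
$$P=0,\qquad q(t)=2\Gamma(\alpha)(1-t)^{1-\alpha}\,\cD_{0^+}y(t).$$
The function $q$ vanishes at $t=1$, but not identically, because $y(1)\neq y(0)$. Hence $\varphi=q-k$ is not the zero function, and by Remark \ref{descent} the admissible function $y-\varepsilon I^\alpha_{0^+}\varphi$ has smaller cost than $y$ for small $\varepsilon>0$. This recovers Ferreira's nonexistence result and shows how to improve any given candidate.
\end{example}

\begin{thebibliography}{9}

\bibitem{BF}
L. Bourdin and R. A. C. Ferreira, Legendre's necessary condition for fractional Bolza functionals with mixed initial/final constraints, \emph{J. Optim. Theory Appl.} \textbf{190} (2021), 672--708; arXiv:2005.05609.

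\bibitem{Carlson}
B. C. Carlson, \emph{Special Functions of Applied Mathematics}, Academic Press, New York, 1977.

\bibitem{Ferreira}
R. A. C. Ferreira, Fractional calculus of variations: a novel way to look at it, \emph{Fract. Calc. Appl. Anal.} \textbf{22} (2019), 1133--1144; arXiv:1809.02250, whose numbering we follow.

\bibitem{Kilbas}
A. A. Kilbas, H. M. Srivastava and J. J. Trujillo, \emph{Theory and Applications of Fractional Differential Equations}, Elsevier, Amsterdam, 2006.

\bibitem{Lazo}
M. J. Lazo and D. F. M. Torres, The DuBois--Reymond fundamental lemma of the fractional calculus of variations and an Euler--Lagrange equation involving only derivatives of Caputo, \emph{J. Optim. Theory Appl.} \textbf{156} (2013), 56--67; arXiv:1210.0705.

\bibitem{Riewe}
F. Riewe, Nonconservative Lagrangian and Hamiltonian mechanics, \emph{Phys. Rev. E} \textbf{53} (1996), 1890--1899.

\bibitem{Webb}
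J. R. L. Webb, Initial value problems for Caputo fractional equations with singular nonlinearities, \emph{Electron. J. Differential Equations} \textbf{2019} (2019), No. 117, 1--32.

\bibitem{YYM}
Shikhi Sh. Yusubov, Shakir Sh. Yusubov and E. N. Mahmudov, The Euler--Lagrange and Legendre necessary conditions for fractional calculus of variations, arXiv:2506.06736 (2025).

\bibitem{YYM2}
Shakir Sh. Yusubov, Shikhi Sh. Yusubov and E. N. Mahmudov, Isoperimetric problem and Weierstrass necessary condition for fractional calculus of variations, arXiv:2506.12926 (2025).

\end{thebibliography}

\end{document}
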